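# Condition number bounds without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the number of Gaussian measurements at which the kernel of the measurement matrix begins to avoid an arbitrary set. We show that a linear map increases this number by at most the square of its restricted condition number, up to a term of lower order. The factor is optimal, and was known for convex cones. More generally, every uniform lower bound that holds for isotropic Gaussian measurements passes to correlated ones at the same price. This gives condition bounds for nonconvex regularizers, uniform recovery and restricted singular values, where the Gaussian width does not locate the phase transition. The proof combines Gordon's inequality with a fixed point theorem for maps that are only measurable.

## I. Introduction

Suppose that a signal $x_0\in\mathbb R^n$ is to be reconstructed from observations $b\approx\Omega x_0$ by solving
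$$
\text{minimize } f(x)\quad\text{subject to}\quad \|\Omega x-b\|\le\varepsilon. \tag{I.1}
$$
Often $f(x)=g(Dx)$, where $g$ is a well-understood penalty and $D$ is a linear operator. How many more measurements does $f$ need than $g$? For invertible $D$, the substitution $y=Dx$ turns this into a question about the cost of correlated measurements.

Amelunxen, Lotz and Walvin [1] gave an answer for Gaussian $\Omega$, convex $g$ and a single signal. The required number of measurements is then the statistical dimension $\delta(K)$ of a convex cone $K$ [2]. They proved that
$$
\delta(AK)\le \mathcal R_K(A)^2\,\delta(K), \tag{I.2}
$$
where $\mathcal R_K(A)$ is Renegar's condition number. Their proof applies Slepian's inequality to the expression of $\delta(K)$ as, essentially, a squared Gaussian width.

The relevant set is in general no longer convex if $g$ is not convex, or if one matrix has to recover a whole class of signals. The squared width still gives a sufficient number of measurements [9], but this number can be too large by an unbounded factor (Example VI.2). Comparing widths then does not compare the actual thresholds.

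In this article we prove that (I.2) holds for the actual threshold of every set, with leading constant one. The argument needs no formula for that threshold.

### A. Performance measures without convexity

We write $G_m$ for the first $m$ rows of an infinite matrix with independent standard Gaussian entries. The number of columns is determined by the context. Sets are assumed to be analytic (for example, Borel) and functions to be Borel, so that all events below are measurable [12, Theorem 21.10]. The letters $C,c$ denote positive absolute constants.

For a class $\mathcal S$ of signals, let
$$
\mathcal N(f,\mathcal S)=\{v\ne0:\ f(x_0+v)\le f(x_0)\text{ for some }x_0\in\mathcal S\}.
$$
For a nonempty set $X\subseteq\mathbb R^n\setminus\{0\}$, define
$$
\sigma_X(A)=\inf_{x\in X}\frac{\|Ax\|}{\|x\|},\qquad \mathcal R_X(A)=\frac{\|A\|}{\sigma_X(A)}.
$$
If $A$ is injective, then $\mathcal R_X(A)$ is at most the usual condition number $\kappa(A)$.

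When $\varepsilon=0$, problem (I.1) recovers every $x_0\in\mathcal S$ uniquely if and only if $\ker\Omega$ misses $\mathcal N=\mathcal N(f,\mathcal S)$. When $\varepsilon>0$ and $x_0\in\mathcal S$ is feasible, every solution lies within $2\varepsilon/\sigma_{\mathcal N}(\Omega)$ of $x_0$.

The substitute for the statistical dimension is
$$
\Delta(X)=\mathbb E[J(X)],\qquad J(X)=\min\{m:\ \ker G_m\cap X=\emptyset\}.
$$
For a closed convex cone $K$ that is not a subspace, the Crofton formula gives $\Delta(K\setminus\{0\})=\delta(K)+\frac12$; see [1, Sections IV-B and IV-C]. For every $X$, the variable $J(X)$ stays within $O(\sqrt{\Delta(X)})$ of its mean with high probability (Proposition IV.1). Thus $\Delta(X)$ is the location of a phase transition.

### B. Main results – comparison of measurement matrices

**Theorem A.** *Let $X\subseteq\mathbb R^n\setminus\{0\}$ be nonempty, let $r\colon X\to[0,\infty)$, and let $A\in\mathbb R^{p\times n}$ satisfy $\sigma_X(A)>0$. Let $m,M\ge1$ be integers and let $u\ge3$, $\lambda\ge0$ be such that*
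$$
\sqrt M\ \ge\ \mathcal R_X(A)\sqrt{m+u}+\lambda .
$$
*Then*
$$
\mathbb P\{\exists x\in X:\|G_MAx\|\le\|A\|\,r(x)\}
\le 2\Big(1+\frac mu\Big)\,\mathbb P\{\exists x\in X:\|G_mx\|\le r(x)\}+2e^{-\lambda^2/2}.
$$

The bound does not involve $n$, $p$ or any measure of the size of $X$. The choice $r=0$ concerns exact recovery. The choice $r(x)=\gamma\|x\|$ bounds the restricted singular value of $G_MA$, which enters the question raised in [1, Section I-D], by that of $G_m$. Other choices give robust null space properties.

It suffices to know that the isotropic matrix succeeds half of the time.

**Corollary I.1.** *Let $X,r,A$ be as in Theorem A and let $\eta\in(0,1)$. Suppose that, with probability at least $1/2$, $\|G_mx\|>r(x)$ for all $x\in X$. If*
$$
\sqrt M\ge\mathcal R_X(A)\Big(\sqrt m+C\sqrt{\log(2m/\eta)}\Big),
$$
*then, with probability at least $1-\eta$, $\|G_MAx\|>\|A\|\,r(x)$ for all $x\in X$.*

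Earlier results for correlated measurements pass through the Gaussian width [1], [10], [15], or give sufficient conditions with unoptimized constants for sparse vectors [13], [17]. Some of them allow non-Gaussian rows. Theorem A compares the two success events themselves. Any guarantee for isotropic Gaussian matrices can therefore be inserted, whatever its proof.

### C. Main results – dimension bounds

Put $\Delta^+(X)=\Delta(X)+C\sqrt{\Delta(X)\log(2\Delta(X))}$, with $C$ sufficiently large.

**Theorem B.** *Let $X\subseteq\mathbb R^n\setminus\{0\}$ be nonempty and let $\sigma_X(A)>0$. Then*
$$
\Delta(AX)\le\mathcal R_X(A)^2\,\Delta^+(X). \tag{I.3}
$$
*If $A$ is injective, with singular values $\sigma_1\ge\dots\ge\sigma_n$, then $\Delta(X)\le\kappa(A)^2\Delta^+(AX)$ and*
$$
\Delta(AX)\le\min_{0\le k<n}\Big\{k+\frac{\sigma_{k+1}^2}{\sigma_n^2}\,\Delta^+(X)\Big\}. \tag{I.4}
$$

In particular, if $\Delta(X)\to\infty$ and $\kappa(A)\to1$, then $\Delta(AX)/\Delta(X)\to1$. The bound (I.4) remains useful for ill-conditioned operators (Example VI.3).

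**Remark I.2.** Renegar's condition number in [1] has a second branch $\|A\|/\sigma'$, which applies when $AK=\mathbb R^p$. By [1, Lemma III.2], the set $X=\{x\in K\setminus\{0\}:\|Ax\|\ge\sigma'\|x\|\}$ then satisfies $AX=AK\setminus\{0\}$. So (I.3) contains both branches of (I.2), up to the lower order term.

For regularizers we obtain the following statement, in which $D^{-1}\mathcal S$ denotes a preimage.

**Corollary I.3.** *Let $g\colon\mathbb R^p\to\mathbb R$, let $\mathcal S\subseteq\mathbb R^p$, and let $f(x)=g(Dx)$ with $D\in\mathbb R^{p\times n}$ injective. Let $\gamma\ge0$ and $\eta\in(0,1)$. Suppose that, with probability at least $1/2$, $\|G_mv\|>\gamma\|v\|$ on $\mathcal N(g,\mathcal S)$. If*
$$
\sqrt M\ge\kappa(D)\Big(\sqrt m+C\sqrt{\log(2m/\eta)}\Big),
$$
*then, with probability at least $1-\eta$, $\|G_Mv\|>\gamma\|v\|$ on $\mathcal N(f,D^{-1}\mathcal S)$.*

### D. Main results – perturbed equations

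All of the above rests on one principle. If a Gaussian system of equations has a solution in $X$, then dropping about $\tau^2$ equations makes room for an arbitrary perturbation of size $\tau$. The perturbation may depend on the unknown, even discontinuously.

**Theorem C.** *Let $X,r,A$ be as in Theorem A. Let $\xi\colon X\to\mathbb R^m$ be a random function, independent of $G_m$, with $\mathbb E\|\xi(x)\|^2\le\beta\|Ax\|^2$ for all $x\in X$. If $\tau>\sqrt\beta$, $\lambda\ge0$ and $M\ge m+3+(\tau+\lambda)^2$, then*
$$
\mathbb P\{\exists x\in X:\|G_mAx+\xi(x)\|\le r(x)\}
\ge\Big(1-\frac\beta{\tau^2}\Big)\Big(\frac12\,\mathbb P\{\exists x\in X:\|G_MAx\|\le r(x)\}-e^{-\lambda^2/2}\Big).
$$

Here a random function is a Borel function of $x$ and of a random element of a Polish space.

### E. Scope and limits of the comparison

**Example I.4** (The factor is optimal). Let $K$ be the circular cone of angle $\alpha$ around the first axis, and let $A=\operatorname{diag}(1,\kappa,\dots,\kappa)$. Then $AK$ is circular of angle $\arctan(\kappa\tan\alpha)$, and $\delta(K)=n\sin^2\alpha+O(1)$ by [2]. If $\alpha\to0$ and $n\alpha^2\to\infty$, then $\delta(AK)/\delta(K)\to\kappa^2$.

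**Example I.5** (The polar bound needs convexity). For convex cones one also has $n-\delta(AK)\ge\kappa(A)^{-2}(n-\delta(K))$ [1, Corollary I.4]. This does not extend to arbitrary sets. Fix $\kappa>1$, and on $\mathbb R^{n/2}\times\mathbb R^{n/2}$ let
$$
X=\{(v,w)\neq0:\ \kappa\|v\|\le\|w\|\},\qquad A(v,w)=(\kappa v,w).
$$
The set $AX$ has Gaussian measure $1/2$. A random $j$-dimensional subspace is spanned by $j$ independent Gaussian vectors, so it misses $AX$ with probability at most $2^{-j}$. Hence $n-\Delta(AX)\le1$.

On the other hand, unit vectors in $X$ satisfy $\|v\|+\|w\|\le(\kappa+1)/\sqrt{\kappa^2+1}$. This bounds the Gaussian width of $X$, and Gordon's escape theorem [9] gives
$$
n-\Delta(X)\ge\frac{(\kappa-1)^2}{2(\kappa^2+1)}\,n-O(\sqrt n).
$$

*1) A note on the method.* The usual Gaussian comparison does not apply directly. The process $\langle y,G_mx\rangle$ has covariance $\langle y,y'\rangle\langle x,x'\rangle$, and the first factor takes both signs. Nor can one couple the two matrices so that one row space contains the other. For the matrix of Example I.5, with $M$ fixed and $n$ large, all vectors in the row space of $G_MA$ have halves with length ratio close to $\kappa$. For a row of $G_m$ this ratio is close to $1$.

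*2) A note on what remains open.* Our results compare thresholds without computing them, and they concern Gaussian measurements only. We do not know whether the logarithm in $\Delta^+$ is needed. We also do not prove a version of (I.3) for nonlinear Lipschitz maps.

### F. Organisation of the paper

Section II proves the fixed point theorem. Section III combines it with Gordon's inequality to prove Theorems C and A. Section IV supplies a concentration estimate, from which Corollary I.1 and Theorem B follow in Section V. Section VI treats regularizers.

## II. A fixed point theorem for measurable maps

Throughout this section and the next, $\ell=m+3$ and $\nu$ is the uniform probability measure on $S^{\ell-1}$. The matrix $P\in\mathbb R^{m\times\ell}$ consists of the first $m$ rows of a Haar distributed $Q\in O(\ell)$.

We want to solve $P\theta=\zeta(\theta)$ for a given map $\zeta$ into the unit ball. Without continuity no topological argument is available, and we use the randomness of $P$ instead.

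**Theorem II.1.** *For every Borel set $S\subseteq S^{\ell-1}$ and every Borel map $\zeta\colon S\to\mathbb R^m$,*
$$
\mathbb P\{\exists\,\theta\in S:\ P\theta=\zeta(\theta)\}\ \ge\ \int_S\big(1-\|\zeta(\theta)\|^2\big)_+\,\nu(d\theta).
$$

The proof is a second moment argument, in the tradition of Kaufman's proof of the Marstrand projection theorem [11]. With exactly three spare coordinates, all dimensional constants cancel.

### A. Projections of one and two points

Let $\omega_m=\pi^{m/2}/\Gamma(m/2+1)$ be the volume of the unit ball of $\mathbb R^m$, and put
$$
b_m=\frac{\Gamma(\ell/2)}{\pi^{m/2}\,\Gamma(3/2)}.
$$

**Lemma II.2.** *Let $\theta,\theta'\in S^{\ell-1}$ form an angle $\alpha(\theta,\theta')\in(0,\pi)$.*

1. *The vector $P\theta$ has density $b_m(1-\|z\|^2)_+^{1/2}$.*
2. *The pair $(P\theta,P\theta')$ has a density bounded by $k(\theta,\theta'):=b_m\,\omega_m^{-1}\big(\sin\alpha(\theta,\theta')\big)^{-m}$.*
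3. *For every $\theta$, $\int k(\theta,\theta')\,\nu(d\theta')=b_m^2$.*

*Proof.* The first $m$ coordinates of a uniform point on $S^{m+d-1}$ have density
$$
\frac{\Gamma((m+d)/2)}{\pi^{m/2}\,\Gamma(d/2)}\,(1-\|z\|^2)^{d/2-1}
$$
on the unit ball. The case $d=3$ is (1). For $d=2$ the density is the constant $1/\omega_m$.

For (2), first assume $\theta\perp\theta'$. Condition on $v=Q\theta$ and let $z=P\theta$. Then $Q\theta'$ is uniform on the unit sphere of $v^\perp$, a space of dimension $m+2$. The coordinate projection $T\colon v^\perp\to\mathbb R^m$ satisfies $TT^T=I-zz^T$. Almost surely $\|z\|<1$, so that $T=(I-zz^T)^{1/2}W$ with $WW^T=I$.

By the case $d=2$, the conditional density of $P\theta'$ is at most $\omega_m^{-1}(1-\|z\|^2)^{-1/2}$. Multiplying by the density in (1) gives the bound $b_m/\omega_m$. In general, write $\theta'=\theta\cos\alpha+\theta''\sin\alpha$ with $\theta''\perp\theta$. The change of variables from $P\theta''$ to $P\theta'$ contributes the factor $(\sin\alpha)^{-m}$.

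For (3), polar coordinates and $\ell-2-m=1$ give
$$
\int(\sin\alpha)^{-m}\,d\nu=\frac{\Gamma(\ell/2)}{\sqrt\pi\,\Gamma((\ell-1)/2)}\int_0^\pi\sin\alpha\,d\alpha
=\frac{\Gamma(\ell/2)}{\Gamma(3/2)\,\Gamma(m/2+1)}=b_m\omega_m.\qquad\square
$$

### B. The second moment

*Proof of Theorem II.1.* Discard the points where $\|\zeta\|\ge1$. By Lusin's theorem, the remaining set is exhausted in measure by compact sets on which $\zeta$ is continuous. We may therefore assume that $S$ is compact, $\zeta$ is continuous and $\|\zeta\|<1$.

Put $w=(1-\|\zeta\|^2)^{1/2}$ and $V=\int_Sw^2\,d\nu$. We may assume $V>0$. Let $\varphi_\epsilon$ be the uniform probability density on the ball of radius $\epsilon$ in $\mathbb R^m$, and set
$$
Z_\epsilon=\int_Sw(\theta)\,\varphi_\epsilon\big(P\theta-\zeta(\theta)\big)\,\nu(d\theta).
$$
The density in Lemma II.2(1) is uniformly continuous, so $\mathbb EZ_\epsilon\to b_mV$ as $\epsilon\to0$. By parts (2) and (3) and the symmetry of $k$,
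$$
\mathbb EZ_\epsilon^2\le\iint_{S\times S}w(\theta)w(\theta')\,k\,d\nu\,d\nu
\le\iint_{S\times S}\frac{w(\theta)^2+w(\theta')^2}2\,k\,d\nu\,d\nu\le b_m^2V.
$$
The Cauchy–Schwarz inequality now gives
$$
\mathbb P\Big\{\min_{\theta\in S}\|P\theta-\zeta(\theta)\|\le\epsilon\Big\}\ge\mathbb P\{Z_\epsilon>0\}\ge\frac{(\mathbb EZ_\epsilon)^2}{b_m^2V}\longrightarrow V.
$$
As $\epsilon\downarrow0$, the events on the left decrease to the event that the minimum is zero. The minimum is attained, by compactness. $\square$

## III. Linear images of arbitrary sets

We use Gordon's inequality in the following form; see [9, Lemma 3.1] and [18, Theorem 3].

**Theorem III.1** (Gordon). *Let $a_j\in\mathbb R^p$ be finitely many unit vectors and let $\rho_j\in\mathbb R$. If $z\in\mathbb R^p$ and $h\in\mathbb R^k$ are independent standard Gaussian vectors, then*
$$
\mathbb P\Big\{\min_j\big(\|G_ka_j\|-\rho_j\big)<0\Big\}\le2\,\mathbb P\Big\{\max_j\big(\langle z,a_j\rangle+\rho_j\big)\ge\|h\|\Big\}.
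$$

For an arbitrary set $T\subseteq S^{p-1}\times\mathbb R$, this implies
$$
\mathbb P\{\exists(a,\rho)\in T:\ \|G_ka\|\le\rho\}\le2\,\mathbb P\Big\{\sup_{(a,\rho)\in T}\big(\langle z,a\rangle+\rho\big)\ge\|h\|\Big\}. \tag{III.1}
$$
To see this, apply the theorem with $\rho+\epsilon$ to increasing finite subsets of a countable dense subset of $T$, and then let $\epsilon\downarrow0$.

Applying (III.1) to all rows would reduce the problem to the Gaussian width. We apply it only to the surplus rows. The result is that the image of $X$ reaches far out along a prescribed ray.

**Lemma III.2.** *Let $X,r,A,\tau,\lambda,m,M$ be as in Theorem C, and put*
$$
q=\mathbb P\{\exists x\in X:\|G_MAx\|\le r(x)\}.
$$
*Then, for every $\theta\in S^{\ell-1}$,*
$$
\mathbb P\big\{\exists x\in X,\ t\ge\tau\|Ax\|:\ \|G_\ell Ax-t\theta\|\le r(x)\big\}\ge\frac q2-e^{-\lambda^2/2}. \tag{III.2}
$$

*Proof.* By orthogonal invariance, we may take $\theta$ to be the last coordinate vector. Split $G_M$ into $G_{\ell-1}$ and a block $G'$ with
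$$
k=M-m-2\ge1+(\tau+\lambda)^2
$$
rows. Condition on $G_{\ell-1}$ and define
$$
X'=\{x\in X:\|G_{\ell-1}Ax\|\le r(x)\},\qquad
\rho(x)=\big(r(x)^2-\|G_{\ell-1}Ax\|^2\big)^{1/2}\quad(x\in X').
$$
The event defining $q$ says that $\|G'Ax\|\le\rho(x)$ for some $x\in X'$. Apply (III.1) to the pairs $(Ax,\rho(x))/\|Ax\|$ with $x\in X'$, and average over $G_{\ell-1}$. This yields
$$
\frac q2\le\mathbb P\{\exists x\in X':\ \langle z,Ax\rangle+\rho(x)>\tau\|Ax\|\}+\mathbb P\{\|h\|\le\tau\}.
$$
Since $\mathbb E\|h\|\ge\sqrt{k-1}\ge\tau+\lambda$, Gaussian concentration bounds the last term by $e^{-\lambda^2/2}$.

Now regard $z$ as the last row of $G_\ell$. For $x$ as in the first event on the right, let $t=\max\{\langle z,Ax\rangle,\tau\|Ax\|\}$. Then $0\le t-\langle z,Ax\rangle\le\rho(x)$, and hence
$$
\|G_\ell Ax-t\theta\|^2\le\|G_{\ell-1}Ax\|^2+\rho(x)^2=r(x)^2.\qquad\square
$$

*Proof of Theorem C.* Let $G=G_\ell$, $\xi$ and $P$ be independent. Let $\mathcal E$ be the set of pairs $(G,\theta)$ for which the event in (III.2) occurs. By Lemma III.2 and Fubini's theorem, $\mathcal E$ has product measure at least $q/2-e^{-\lambda^2/2}$.

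The Jankov–von Neumann theorem [12, Theorem 18.1] provides measurable witnesses $x=x(G,\theta)\in X$ and $t=t(G,\theta)$ on $\mathcal E$, satisfying
$$
t\ge\tau\|Ax\|>0,\qquad\|GAx-t\theta\|\le r(x).
$$
After removing a null set, we may assume that $\mathcal E$ and the witnesses are Borel. The witnesses depend neither on $P$ nor on $\xi$.

Fix $G$ and $\xi$, and apply Theorem II.1 to
$$
S_G=\{\theta:(G,\theta)\in\mathcal E\},\qquad
\zeta(\theta)=-\frac{\xi(x(G,\theta))}{t(G,\theta)}.
$$
If $P\theta=\zeta(\theta)$, then the corresponding witness satisfies
$$
\|PGAx+\xi(x)\|=\|P(GAx-t\theta)\|\le r(x).
$$
Therefore
$$
\mathbb P_P\{\exists x\in X:\|PGAx+\xi(x)\|\le r(x)\}\ge\int_{S_G}\big(1-\|\zeta(\theta)\|^2\big)_+\,\nu(d\theta).
$$
For fixed $(G,\theta)\in\mathcal E$ we have $\mathbb E_\xi\|\zeta(\theta)\|^2\le\beta/\tau^2$. Averaging over $\xi$ and then over $G$, we obtain the lower bound $(1-\beta/\tau^2)(q/2-e^{-\lambda^2/2})$. Finally, $PG$ is a standard Gaussian matrix with $m$ rows, independent of $\xi$. $\square$

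*Proof of Theorem A.* Rescale so that $\|A\|=1$. Write $R=\mathcal R_X(A)$ and $B=(I-A^TA)^{1/2}$. If $H$ is an independent standard Gaussian $m\times n$ matrix, then $G_mA+HB$ is standard Gaussian.

If $R=1$, then $B$ vanishes on $X$. The processes $(G_MAx)_{x\in X}$ and $(G_Mx)_{x\in X}$ then have the same law, and the claim follows from $M\ge m$.

If $R>1$, let $\xi(x)=HBx$. For $x\in X$,
$$
\mathbb E\|\xi(x)\|^2=m\big(\|x\|^2-\|Ax\|^2\big)\le m(R^2-1)\|Ax\|^2.
$$
Take $\beta=m(R^2-1)$ and $\tau^2=(m+u)(R^2-1)$. Since $\tau\le R\sqrt{m+u}$ and $u\ge3$,
$$
M\ge\big(R\sqrt{m+u}+\lambda\big)^2\ge m+u+(\tau+\lambda)^2\ge m+3+(\tau+\lambda)^2.
$$
Theorem C applies with $1-\beta/\tau^2=u/(m+u)$, and rearranging gives the claim. $\square$

## IV. Concentration of measure

To absorb the factor $1+m/u$ in Theorem A, we need the failure probability to decay quickly beyond its median. For convex cones this follows from the concentration of intrinsic volumes [2]; see also [14]. We give a direct argument for the auxiliary estimate needed here. It uses only orthogonal invariance in the rows and monotonicity in their number. Rossman [16] used a spectral argument for the analogous threshold question over finite fields.

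Fix a nonempty $X$ and a function $r\ge0$. Let $J$ be the least $m$ such that $\|G_mx\|>r(x)$ for all $x\in X$. Put
$$
p_m=\mathbb P\{J\le m\},\qquad\mu=\min\{m:p_m\ge1/2\}.
$$
Note that $p_0=0$, so $\mu\ge1$.

**Proposition IV.1.** *If $\mu<\infty$, then*
$$
1-p_m\le e^{-c(\sqrt m-\sqrt\mu)^2}\quad(m\ge\mu),\qquad
p_m\le Ce^{-c(\sqrt\mu-\sqrt m)^2}\quad(m<\mu).
$$
*In particular, $|\sqrt{\mathbb EJ}-\sqrt\mu|\le C$.*

### A. The influence of one row

**Lemma IV.2.** *Let $m\ge2$, and let $F$ be a square integrable function of $G_m$ that is invariant under left multiplication by $O(m)$. Let $F=\sum_dF_d$ be its decomposition by Hermite degree. Then*
$$
\mathbb E\operatorname{Var}(F\mid G_{m-1})\ge\sum_{d\ge1}\frac d{2m+3d}\,\|F_d\|_2^2.
$$

*Proof.* Denote the matrix entries by $y_{ij}$. Let $\partial_{ij}^*=y_{ij}-\partial_{ij}$ be the adjoint of $\partial_{ij}$, and put $E_{ik}=\sum_j\partial_{ij}^*\partial_{kj}$. The operator $N_i=E_{ii}$ multiplies a product of Hermite polynomials by its degree in row $i$.

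Fix $d\ge1$ with $F_d\ne0$. The polynomial $\psi=F_d/\|F_d\|_2$ is again invariant. Its squared coefficients in the orthonormal Hermite basis form a probability distribution. Under this distribution, $N_1,\dots,N_m$ are exchangeable random variables with sum $d$. Writing $\langle\cdot\rangle$ for the mean, we get
$$
\langle N_1\rangle=d/m,\qquad\langle N_1N_2\rangle\le(d/m)^2.
$$

The operator $E_{12}-E_{21}$ generates rotations of the first two rows, so $E_{12}\psi=E_{21}\psi$. The orthogonal substitution $(y_1,y_2)\mapsto(y_1+y_2,\,y_1-y_2)/\sqrt2$ of these rows fixes $\psi$ and carries $N_1-N_2$ to $E_{12}+E_{21}$. Hence
$$
\langle(N_1-N_2)^2\rangle=4\|E_{12}\psi\|_2^2.
$$
The relation $[\partial_{1j},\partial_{1k}^*]=\delta_{jk}$ and the Cauchy–Schwarz inequality give
$$
\|E_{12}\psi\|_2^2=\langle N_2\rangle+\sum_{j,k}\mathbb E\big[(\partial_{1j}\partial_{2k}\psi)(\partial_{1k}\partial_{2j}\psi)\big]\le\langle N_2\rangle+\langle N_1N_2\rangle.
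$$
Together these show that
$$
\langle N_1^2\rangle\le2\langle N_1\rangle+3\langle N_1N_2\rangle\le2d/m+3(d/m)^2.
$$
The probability that $N_m\ge1$ is therefore at least $\langle N_1\rangle^2/\langle N_1^2\rangle\ge d/(2m+3d)$. The lemma follows, because $\mathbb E\operatorname{Var}(F\mid G_{m-1})$ is the sum of the squared Hermite coefficients of $F$ with $N_m\ge1$. $\square$

### B. Tail bounds

Let $\Phi$ be the standard normal distribution function. Borell's theorem [3] states the following. If $G,G'$ are standard Gaussian vectors with correlation $\cos\vartheta\in[0,1]$, and a set $U$ has Gaussian measure $\Phi(a)$, then $\mathbb P\{G\in U,G'\notin U\}$ is at least its value for a half-space of the same measure. That value equals
$$
\frac1{2\pi}\int_0^\vartheta\exp\Big(-\frac{a^2}{1+\cos t}\Big)\,dt. \tag{IV.1}
$$

*Proof of Proposition IV.1.* Let $m\ge2$ and $F=\mathbf 1\{J\le m\}$. Since $\mathbf 1\{J\le m-1\}$ is a function of $G_{m-1}$,
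$$
p_m-p_{m-1}=\mathbb E\big(F-\mathbf 1\{J\le m-1\}\big)^2\ge\mathbb E\operatorname{Var}(F\mid G_{m-1}).
$$
With $\vartheta=m^{-1/2}$ we have
$$
1-\cos^d\vartheta\le\min\Big\{1,\frac d{2m}\Big\}\le\frac{4d}{2m+3d}.
$$
Lemma IV.2 therefore gives
$$
p_m-p_{m-1}\ge\frac14\sum_d(1-\cos^d\vartheta)\|F_d\|_2^2=\frac14\,\mathbb P\{F(G)=1,\ F(G')=0\},
$$
where $G,G'$ are copies of $G_m$ with correlation $\cos\vartheta$.

Suppose that $p_m=\Phi(a)\in(0,1)$, and put $v_m=\min\{p_m,1-p_m\}$. As $1/(1+\cos t)\le(1+t^2)/2$ on $[0,1]$, the quantity (IV.1) is at least $ce^{-a^2/2}\min\{\vartheta,1/|a|\}$. Standard normal tail estimates give $e^{-a^2/2}\ge c(1+|a|)v_m$ and $\log(1/v_m)\le C(1+|a|)^2$. Thus, for an absolute constant $c_0\in(0,1]$,
$$
p_m-p_{m-1}\ge c_0\,v_m\min\Big\{1,\sqrt{\log(1/v_m)/m}\Big\}. \tag{IV.2}
$$

*Upper tail.* For $m\ge\mu$ let $L_m=-\log(1-p_m)$. We show by induction that
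$$
\sqrt{L_m}\ge\frac{c_0}4\big(\sqrt m-\sqrt\mu\big).
$$
This is clear if $m=\mu$ or $L_m\ge m$. Otherwise (IV.2) gives $L_m-L_{m-1}\ge\frac{c_0}2\sqrt{L_m/m}$, and so
$$
\sqrt{L_m}-\sqrt{L_{m-1}}\ge\frac{c_0}{4\sqrt m}\ge\frac{c_0}4\big(\sqrt m-\sqrt{m-1}\big).
$$

*Lower tail.* For $m<\mu$ let $L_m=-\log p_m\ge\log2$. If $m\ge2$ and $L_m\le\mu$, then (IV.2) gives $L_{m-1}\ge L_m+c_0\sqrt{L_m/\mu}$, and hence
$$
\sqrt{L_{m-1}}\ge\sqrt{L_m}+\frac{c_0}{3\sqrt\mu}.
$$
Iterate downwards from $\mu-1$, stopping if $L_m$ exceeds $\mu$. This shows that
$$
\sqrt{L_m}\ge\frac{c_0(\mu-1-m)}{3\sqrt\mu}\ge\frac{c_0}3\big(\sqrt\mu-\sqrt m-1\big),
$$
which implies the second bound.

The two tail bounds give $\|\sqrt J-\sqrt\mu\|_2\le C$. The last assertion follows from $\sqrt{\mathbb EJ}=\|\sqrt J\|_2$. $\square$

## V. Condition bounds for the phase transition

*Proof of Corollary I.1.* The hypothesis says that $\mu\le m$. Put
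$$
t=C_1\sqrt{\log(2m/\eta)},\qquad m_1=\lceil(\sqrt m+t)^2\rceil .
$$
By Proposition IV.1, $1-p_{m_1}\le e^{-ct^2}$. If the absolute constant $C_1$ is large enough, then
$$
2(1+m_1/3)\,e^{-ct^2}\le Cm\,e^{-ct^2/2}\le\eta/2.
$$
Apply Theorem A with $m_1$ rows, $u=3$ and $\lambda=\sqrt{2\log(4/\eta)}$. Its condition on $M$ holds, since $\sqrt{m_1+3}\le\sqrt m+t+2$ and $\mathcal R_X(A)\ge1$. The resulting failure probability is at most $\eta$. $\square$

*Proof of Theorem B.* Let $\mu$ and $\mu'$ be the medians of $J(X)$ and $J(AX)$, defined as in Section IV. Corollary I.1 with $r=0$ and $\eta=1/2$ gives
$$
\sqrt{\mu'}\le\mathcal R_X(A)\Big(\sqrt\mu+C\sqrt{\log(4\mu)}\Big)+1.
$$
By Proposition IV.1, $\sqrt\mu$ and $\sqrt{\mu'}$ differ from $\sqrt{\Delta(X)}$ and $\sqrt{\Delta(AX)}$ by at most $C$. Since $\Delta(X)\ge1$, squaring gives (I.3).

Now let $A$ be injective. Applying (I.3) to the set $AX$ and the pseudoinverse $A^\dagger$ gives $\Delta(X)\le\kappa(A)^2\Delta^+(AX)$.

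For (I.4), let $\tilde A\in\mathbb R^{n\times n}$ have the same right singular vectors as $A$, with singular values $\min\{\sigma_i,\sigma_{k+1}\}$. Then $A^TA=\tilde A^T\tilde A+L^TL$ for some $L\in\mathbb R^{k\times n}$. So $G_MA$ has the law of $G_M\tilde A+HL$, where $H$ is an independent standard Gaussian $M\times k$ matrix.

For $M\ge k$, choose $W\in\mathbb R^{(M-k)\times M}$ with orthonormal rows, depending only on $H$, such that $WH=0$. Then
$$
\ker(G_M\tilde A+HL)\subseteq\ker(WG_M\tilde A),
$$
and $WG_M$ is standard Gaussian. Hence $\mathbb P\{J(AX)>M\}\le\mathbb P\{J(\tilde AX)>M-k\}$. Summing over $M$ gives $\Delta(AX)\le k+\Delta(\tilde AX)$. It remains to apply (I.3) to $\tilde A$, whose condition number is $\sigma_{k+1}/\sigma_n$. $\square$

## VI. Applications

### A. Composite regularizers

*Proof of Corollary I.3.* Let $X=D\,\mathcal N(f,D^{-1}\mathcal S)$, which we may assume to be nonempty. Then $X\subseteq\mathcal N(g,\mathcal S)\cap\operatorname{im}D$, and therefore $\mathcal R_X(D^\dagger)\le\kappa(D)$. Apply Corollary I.1 with $A=D^\dagger$ and $r(y)=\gamma\|y\|$. With probability at least $1-\eta$, every $v\in\mathcal N(f,D^{-1}\mathcal S)$ satisfies
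$$
\|G_Mv\|=\|G_MD^\dagger Dv\|>\gamma\|D^\dagger\|\,\|Dv\|\ge\gamma\|v\|.\qquad\square
$$

### B. Uniform and nonconvex recovery

**Example VI.1** (Uniform $\ell_1$-analysis recovery). Let $\rho_S$ be Donoho's strong threshold [6]. If $m/p\to\alpha\in(0,1)$ and $s/m\to\rho<\rho_S(\alpha)$, then $\ell_1$-minimization with $m$ Gaussian measurements recovers all $s$-sparse vectors in $\mathbb R^p$ with probability tending to one.

Fix $\epsilon>0$ and let $D\in\mathbb R^{p\times n}$ be injective. By Corollary I.3, with $M\ge(1+\epsilon)\kappa(D)^2m$ measurements, minimizing $\|Dx\|_1$ recovers all $x$ with $s$-sparse $Dx$, again with probability tending to one.

As $\alpha\to0$, one has $\rho_S(\alpha)\sim1/(2e\log(1/\alpha))$ [7]. Letting first $p\to\infty$ and then $s/p\to0$, we find that
$$
(2e+o(1))\,\kappa(D)^2\,s\log(p/s)
$$
measurements suffice. The Gaussian width, which is the tool used for general $D$ in [10], gives the constant $8$ in place of $2e\approx5.44$ already for $D=I$ [8, Section 9.4].

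**Example VI.2** ($\ell_q$-analysis). Let $g(y)=\sum_i|y_i|^q$ with $0<q<1$, and let $\mathcal S$ be the set of $s$-sparse vectors. Chartrand and Staneva [5] show that $m\ge C(s+qs\log(p/s))$ Gaussian measurements suffice for uniform recovery. Corollary I.3 carries this over to $g(Dx)$, with the factor $(1+o(1))\kappa(D)^2$ as $m\to\infty$.

The width cannot give such a bound. The set $\mathcal N(g,\mathcal S)$ contains all nonzero $s$-sparse vectors, so the squared width of its directions is at least of order $s\log(p/s)$, however small $q$ is.

### C. An ill-conditioned operator

**Example VI.3** (Finite differences). Let $D$ be the $n\times n$ matrix with $-1$ on the diagonal and $1$ on the superdiagonal, the running example of [1]. Its condition number is of order $n$, and its singular values are
$$
2\sin\frac{(2j-1)\pi}{4n+2},\qquad 1\le j\le n.
$$
For $A=D^{-1}$ and $1\le k<n$, the inequality $\sin t\ge2t/\pi$ gives
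$$
\frac{\sigma_{k+1}}{\sigma_n}\le\frac{2n+1}{2k+1}\le\frac nk.
$$
Let $g$ and $\mathcal S$ be arbitrary, with $X=\mathcal N(g,\mathcal S)$ nonempty. Then $\mathcal N(g\circ D,D^{-1}\mathcal S)=D^{-1}X$. Choose $k=\lceil(n^2\Delta^+(X))^{1/3}\rceil$ in (I.4), or use $\Delta(D^{-1}X)\le n$ if $k\ge n$. This gives
$$
\Delta(D^{-1}X)\le2\,n^{2/3}\,\Delta^+(X)^{1/3}+1.
$$
So whenever a penalty recovers a class of signals from $o(n)$ Gaussian measurements, its total variation analogue does so as well. For the $\ell_1$-norm and sparse gradients, a better rate is known [4]. The present bound holds for every penalty and every class of signals.
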